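# On the Efficiency of Rank Selection by Exact Degrees of Freedom in Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of rank in reduced rank regression by $C_p$ and generalized cross-validation (GCV), with complexity measured by the exact degrees of freedom of Mukherjee, Chen, Wang and Zhu. For Gaussian errors we prove that the Frobenius error of the $C_p$ fit exceeds that of the best rank in hindsight by at most a logarithmic multiple of the noise standard deviation. The bound holds in finite samples, for every design and every coefficient matrix. The ratio of the two losses tends to one, uniformly in the signal, as soon as the number of responses or the rank of the design grows. GCV shares this efficiency without knowing the noise level whenever some rank predicts consistently, even if least squares interpolates the data. In contrast, counting free parameters can inflate the loss by a factor approaching five, and no fixed singular value threshold or deterministic rank penalty is uniformly efficient. The proofs rest on a deterministic inequality which shows that the criterion never selects a rank at which the singular values are crowded.

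## 1 Introduction

Consider the regression of $q$ responses on $p$ predictors,
$$
\mathbf Y=\mathbf{XB}+\mathbf E, \tag{1}
$$
where $\mathbf X$ is a fixed $n\times p$ matrix of rank $r_x\ge1$ and the entries of $\mathbf E$ are independent $N(0,\sigma^2)$. Least squares under the constraint $\operatorname{rank}(\mathbf B)\le r$ gives a fit $\widehat{\mathbf Y}(r)$ for each $r$. One singular value decomposition yields all these fits, and what remains is to choose among them. For prediction the ideal choice minimizes $\|\widehat{\mathbf Y}(r)-\mathbf{XB}\|_F^2$. A selection rule is called *efficient* if the ratio of its loss to this minimum tends to one in probability.

For nested linear models the theory is classical. Shibata (1981) and Li (1987) established the efficiency of $C_p$ and related criteria, including GCV. Kneip (1994) proved a finite-sample oracle inequality with leading constant one for ordered linear smoothers. These results do not cover reduced rank regression, where the fitted subspace is itself chosen from the responses.

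Two lines of work address the rank. The first is nonasymptotic. Bunea, She and Wegkamp (2011) and Giraud (2011) obtained oracle inequalities for rank penalties, which locate the risk up to a constant factor. Giraud (2011) and Bing and Wegkamp (2019) also treated unknown $\sigma$ when $r_x=n$. The second line gives exact constants in a spiked model, where the signal has fixed rank and the dimensions grow proportionally. There Gavish and Donoho (2014) found the optimal hard threshold. Donoho, Gavish and Romanov (2023) attained the oracle loss in the same regime, allowing correlated noise.

Mukherjee, Chen, Wang and Zhu (2015) proposed a different route. They derived an unbiased estimator of the degrees of freedom of $\widehat{\mathbf Y}(r)$ and used it in $C_p$ and GCV in place of the number of free parameters. In their simulations this improved prediction, particularly for $p,q>n$. Related formulas are due to Ulfarsson and Solo (2008), Candès, Sing-Long and Trzasko (2013) and Mazumder and Weng (2020), and Hansen (2018) completed the proof of unbiasedness. Unbiasedness at each fixed rank, however, gives no guarantee for the selected rank; see Tibshirani and Rosset (2019), and Yang, Wang and Yang (2026) for the same issue with thresholds. The analysis of tuning by Bellec and Zhang (2021) does not apply either. It needs square-integrable derivatives, whereas the estimated degrees of freedom have infinite variance at every intermediate rank.

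In this paper we prove that the proposal is efficient. For $C_p$ we obtain an inequality of Kneip's type with no condition on the dimensions, the design, the rank of the signal or its singular values. For GCV we assume in addition that consistent prediction is possible. We also show that the dependence of the penalty on the data is essential.

Section 2 defines the criteria and Section 3 states the efficiency theorems. Section 4 treats competing rules. Sections 5 and 6 present the two ingredients of the argument, and Section 7 concludes. The Appendix contains the proofs.

## 2 Degrees of freedom and selection criteria

Put $m=\max(r_x,q)$ and $\bar r=\min(r_x,q)$. Let the columns of $\mathbf O$ be an orthonormal basis of the column space of $\mathbf X$, and write
$$
\mathbf H=\mathbf O^\top\mathbf Y=\mathbf M+\sigma\mathbf Z,\qquad \mathbf M=\mathbf O^\top\mathbf{XB}.
$$
The matrix $\mathbf Z$ is standard Gaussian. Almost surely the singular values of $\mathbf H$ satisfy $d_1>\dots>d_{\bar r}>0$, and we set $d_{\bar r+1}=0$. If $\mathbf H(r)$ is the best rank $r$ approximation of $\mathbf H$, then $\widehat{\mathbf Y}(r)=\mathbf O\mathbf H(r)$. The loss and the oracle loss are
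$$
L(r)=\|\widehat{\mathbf Y}(r)-\mathbf{XB}\|_F^2=\|\mathbf H(r)-\mathbf M\|_F^2,\qquad L^*=\min_{0\le r\le\bar r}L(r).
$$
The residual sum of squares is
$$
W(r)=\|\mathbf Y-\widehat{\mathbf Y}(r)\|_F^2=S_0+\sum_{l>r}d_l^2,\qquad S_0\sim\sigma^2\chi^2_{(n-r_x)q}.
$$
Transposing if necessary, we regard $\mathbf H$, $\mathbf M$ and $\mathbf Z$ as $m\times\bar r$ matrices.

The naive degrees of freedom are $\nu(r)=r(r_x+q-r)$. The exact estimator of Mukherjee et al. (2015) is
$$
\widehat{df}(r)=mr+\sum_{k\le r<l}\frac{d_k^2+d_l^2}{d_k^2-d_l^2}
=\nu(r)+2\sum_{k\le r<l}\rho_{kl},\qquad \rho_{kl}=\frac{d_l^2}{d_k^2-d_l^2}. \tag{2}
$$
For a working variance $v>0$, define
$$
C_p(r;v)=W(r)+2v\,\widehat{df}(r),\qquad GCV(r)=\frac{nq\,W(r)}{\{nq-\widehat{df}(r)\}^2}.
$$
Let $\hat r_v$ and $\hat r_G$ be any minimizers of these criteria over $0\le r\le\bar r$. Rank zero is allowed, and for GCV we discard ranks with $\widehat{df}(r)\ge nq$. Expanding the square gives
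$$
C_p(r;\sigma^2)=\|\mathbf E\|_F^2+L(r)-2\Delta(r),\qquad
\Delta(r)=\sigma\langle\mathbf Z,\mathbf H(r)-\mathbf M\rangle-\sigma^2\widehat{df}(r). \tag{3}
$$

Throughout, $c$ and $C$ denote positive absolute constants, $0<\alpha\le1/2$, and
$$
\zeta=\log(2\bar r/\alpha).
$$

## 3 Efficiency of the selected rank

We begin with known variance.

**Theorem 3.1.** *Let $\hat r=\hat r_{\sigma^2}$. For all $n,p,q,\mathbf X,\mathbf B$ and $\sigma$, with probability at least $1-\alpha$,*
$$
\|\widehat{\mathbf Y}(\hat r)-\mathbf{XB}\|_F\le\min_{0\le r\le\bar r}\|\widehat{\mathbf Y}(r)-\mathbf{XB}\|_F+C\sigma\zeta \tag{4}
$$
*and*
$$
\big|C_p(\hat r;\sigma^2)-\|\mathbf E\|_F^2-L(\hat r)\big|\le C\sigma\zeta\,(\sqrt{L^*}+\sigma\zeta). \tag{5}
$$

The oracle in (4) sees both the signal and the realized noise, and the remainder does not involve the larger dimension $m$. Integrating over $\alpha$ gives
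$$
\{\mathbb EL(\hat r)\}^{1/2}\le(\mathbb EL^*)^{1/2}+C\sigma\log(2\bar r).
$$
Inequality (5) says that the criterion remains accurate after it has been minimized. It therefore bounds the excess optimism of Tibshirani and Rosset (2019).

The remainder in (4) has the right order apart from the logarithm. Take $\bar r=1$, $\sigma=1$ and $\|\mathbf M\|_F^2=m$. Then $C_p$ selects rank one when $\|\mathbf Z\|_F^2-m+2\langle\mathbf Z,\mathbf M\rangle>0$, and the oracle does so when $\|\mathbf Z\|_F^2<m$. By the central limit theorem, the excess in (4) is of order one with probability bounded away from zero.

The next result is purely multiplicative and allows an estimated variance.

**Theorem 3.2.** *Suppose $\zeta\le c\sqrt m$. With probability at least $1-\alpha$, simultaneously for all $v$ with $|v/\sigma^2-1|\le c$,*
$$
L(\hat r_v)\le\Big\{1+\frac{C\zeta}{\sqrt m}+C\Big|\frac v{\sigma^2}-1\Big|\Big\}L^*.
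$$

Thus $C_p$ is efficient as $m\to\infty$, uniformly over all designs and signals. No lower bound on $L^*$ is needed, because for very weak signals the rule and the oracle both select rank zero. Any consistent variance estimator may be used, even one computed from the same data. For example, $S_0/\{(n-r_x)q\}$ will do when $(n-r_x)q\to\infty$.

When $p\ge n$ we typically have $r_x=n$, and this estimator is unavailable. To treat GCV, let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $\mathbf{XB}$ and put
$$
R=\sum_i\min(\theta_i^2,m\sigma^2)=\min_r\Big\{\sum_{i>r}\theta_i^2+rm\sigma^2\Big\}.
$$

**Theorem 3.3.** *Suppose that $\eta=R/(nq\sigma^2)+\zeta/\sqrt m$ is at most $c$. With probability at least $1-\alpha-Cm^{-1/2}$,*
$$
L(\hat r_G)\le(1+C\eta)L^*.
$$

Hence GCV is efficient if $m\to\infty$ and $R=o(nq\sigma^2)$. It suffices that $\operatorname{rank}(\mathbf B)=o\{\min(n,q)\}$, whatever the strength of the factors, and signals of approximately low rank are covered as well. By (A.8) below, $R$ has the order of $L^*$. The condition on $R$ therefore says that some rank has vanishing prediction loss per entry.

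Some restriction on the signal is unavoidable for any rule that does not know $\sigma$. If $r_x=n$, the data have the same law under $(\mathbf M,\sigma)=(\mathbf 0,2)$ as under $\sigma=1$ with independent $N(0,3)$ entries in $\mathbf M$. Efficiency in the first case forces rank zero. In the second case rank zero has about three times the loss of least squares.

## 4 Naive degrees of freedom and other monotone rules

The second term of (2) cannot be dropped, even for a signal of rank one.

**Theorem 4.1.** *Let $m\to\infty$ with $\bar r/m\to\gamma\in(0,1]$. Let $\mathbf{XB}$ have a single nonzero singular value $\theta\sigma\sqrt m$, with $\theta>1$ fixed. If $\check r$ minimizes $C_p(\cdot\,;\sigma^2)$ or GCV with $\nu$ in place of $\widehat{df}$, then*
$$
\frac{L(\check r)}{L^*}\ge\frac{1+\gamma}{\theta^2}+\frac{3\gamma}{\theta^4}-o_p(1).
$$

As $\theta\downarrow1$ the bound tends to $1+4\gamma$, which is five for square matrices. This is a short consequence of known spiked-model limits, and in that model a better threshold removes the defect. For general signals no threshold does.

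Call a rule $g(d_1,\dots,d_{\bar r})$ *monotone* if increasing the singular values never lowers the selected rank. The rule may depend on $\sigma$ and on the dimensions. Fixed hard thresholds are monotone. So is the smallest minimizer of $W(r)+\mathrm{pen}(r)$ for any deterministic penalty. The class includes the known-variance rules of Bunea et al. (2011), Giraud (2011) and Gavish and Donoho (2014).

**Theorem 4.2.** *There is $c>0$ with the following property. If $r_x=q=m$ is sufficiently large, then for every monotone rule $g$ there is a coefficient matrix for which*
$$
\mathbb P\{L(g)>(1+c)L^*\}\ge1/3.
$$

In particular, no formula for the degrees of freedom that depends only on the rank and the dimensions can replace (2) in Theorem 3.2.

The proofs of the theorems in Section 3 have two main steps, taken up in the next two sections.

1. Show that, for any data, the terms $\rho_{kl}$ are moderate at a rank which minimizes the criterion.
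2. Show that $\Delta(r)$ has exponential tails on the event that these terms are moderate.

## 5 Separation of singular values at the selected rank

Mukherjee et al. (2015) observed that a small gap $d_r-d_{r+1}$ inflates (2) and so discourages the choice of $r$. We need a quantitative form of this observation which controls all pairs at once.

**Definition 5.1.** Let $A\ge1$. A rank $r$ is *$A$-separated* if $\nu(r)\le A^2$ and
$$
\#\{(k,l):k\le r<l,\ \rho_{kl}\ge z\}\le A^2/z^2\qquad\text{for all }z>0.
$$

At such a rank there are at most $\min(A^2,\bar r^2)$ pairs, and the $j$th largest $\rho_{kl}$ is at most $A/\sqrt j$. Consequently
$$
\max\rho_{kl}\le A,\qquad \widehat{df}(r)\le5A^2,\qquad \sum_{k\le r<l}\rho_{kl}^2\le A^2(1+2\log\bar r). \tag{6}
$$

The oracle rank need not be separated. To compare with it we also use a softened criterion,
$$
F_{v,\tau}(r)=\sum_{l>r}d_l^2+2v\Big\{\nu(r)+2\sum_{k\le r<l}\frac{\rho_{kl}}{1+\tau\rho_{kl}}\Big\}.
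$$
Note that $F_{v,0}(r)=C_p(r;v)-S_0$.

**Theorem 5.2.** *Let $d_1>\dots>d_{\bar r}>0$ and $v>0$ be arbitrary. Put $A_0=\sqrt{18\,r_xq}$ and let $0\le\tau<1/A_0$. Every minimizer $r$ of $F_{v,\tau}$ on $\{0,\dots,\bar r\}$ is $A_0$-separated and satisfies $d_{r+1}^2\le8mv$.*

No model is assumed here. For example, the relative gap $(d_r^2-d_{r+1}^2)/d_{r+1}^2$ at an intermediate rank selected by $C_p$ is always at least $(18r_xq)^{-1/2}$.

The proof averages the inequalities $F(r)\le F(j)$ with weights built from $1/(d_k^2-\lambda)$, after artificially widening the gap at $r$. The algebraic identity involved is the one behind Stieltjes' electrostatic description of polynomial zeros (Szegő, 1975, Section 6.7) and the loop equations of random matrix theory.

The scale $A_0$ is adequate when $L^*$ is of order $r_xq\sigma^2$. For smaller losses we need a version that counts only the singular values above the noise. Let $r_1=\lfloor10^{-6}\bar r\rfloor$.

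**Proposition 5.3.** *Let $u$ be the number of indices $k$ with $d_k^2/v>(\sqrt m+\sqrt{\bar r})^2+m/50$. Suppose that $u\le r_1$ and $\sum_{l>r_1}d_l^2\ge vm\bar r/2$. If $A\ge\max(1,C\sqrt{mu})$ and $0\le\tau<1/A$, then every minimizer of $F_{v,\tau}$ on $\{0,\dots,r_1\}$ is at most $u$ and is $A$-separated.*

## 6 Accuracy of the criterion at separated ranks

Stein's identity is the derivative at $t=0$ of a Gaussian change of variables $\mathbf H\mapsto\mathbf H+t\mathbf H(r)$. Nonlinear changes of this kind are a standard tool of Gaussian analysis (Ramer, 1974). Here the Jacobian is explicit, and using the map at $t\ne0$ gives exponential bounds.

**Theorem 6.1.** *Let $\sigma=1$ and fix $A\ge1$. Put $t=1/(8A)$, $\tau=1-(1+t)^{-2}$ and $v_A=\tau/(2t)\in[1-2t,1]$. With probability at least $1-\alpha$, both of the following hold.*

*(a) Every $A$-separated rank satisfies $|\Delta(r)|\le CA\zeta+L(r)/(16A)$.*

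*(b) Every rank satisfies $F_{v_A,\tau}(r)\le\|\mathbf Z\|_F^2+(1+t)L(r)+CA\zeta$.*

Part (b) shows that the softened criterion is small at the oracle rank. Its minimizer is separated, so the softening has little effect there, and the minimum of $C_p$ is small too. Finally the minimizer of $C_p$ is separated, and part (a) converts its small criterion value into a small loss.

## 7 Concluding remarks

Rank selection by exact degrees of freedom has essentially the guarantees that $C_p$ and GCV enjoy for nested linear models. The singular terms of (2) make it an unstable estimator at a fixed rank. The same terms keep the selected rank away from the places where this instability occurs.

The analysis assumes independent Gaussian errors of equal variance, and the constants have not been optimized. We have not determined whether the factor $\log\bar r$ in (4) is necessary. Since Section 5 is free of distributional assumptions, it may also be useful for other error laws, for which a substitute for Theorem 6.1 would be needed.

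## Appendix

We take $\sigma=1$ throughout. Dividing $\alpha$ by a constant changes $\zeta$ by a bounded factor, so failure probabilities of $C\alpha$ suffice.

### Proof of Theorem 5.2

Put $x_k=d_k^2/v$. For $x>x'>0$ let
$$
K(x,x')=1+\frac{2x'}{x-x'+\tau x'}\ \le\ K_0(x,x')=\frac{x+x'}{x-x'}.
$$
Then
$$
f(r):=F_{v,\tau}(r)/v=\sum_{l>r}x_l+2mr+2\sum_{k\le r<l}K(x_k,x_l).
$$
For a set $T$ of indices, define the linear functional
$$
\mathcal L_T(h)=\sum_{k\in T}h_k(2m-x_k)+2\sum_{k<l;\ k,l\in T}(h_k-h_l)K(x_k,x_l).
$$
When $T$ contains all indices we write $\mathcal L$, and then $\mathcal L(h)=\sum_kh_k\{f(k)-f(k-1)\}$.

Suppose $r$ minimizes $f$ on $\{0,\dots,u\}$. Then
$$
\mathcal L(h)\le0\quad\text{if}\quad 0\le h_1\le\dots\le h_r,\quad h_{r+1}\le\dots\le h_u\le0,\quad h_k=0\ (k>u). \tag{A.1}
$$
Indeed, such an $h$ is a nonnegative combination of the vectors $\mathbf 1_{(j,r]}$ with $j<r$ and $-\mathbf 1_{(r,j]}$ with $r<j\le u$. On each of these, $\mathcal L$ equals $f(r)-f(j)\le0$. In the present proof $u=\bar r$.

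For distinct positive numbers $y_k$, $k\in T$, and a real $\lambda$ different from all of them, put $a_k=1/(y_k-\lambda)$ and $G=\sum_Ta_k$. Since $a_k-a_l=-(y_k-y_l)a_ka_l$,
$$
\sum_Ty_ka_k=|T|+\lambda G,\qquad
\sum_{k<l}(a_k-a_l)K_0(y_k,y_l)=-\sum_{k\ne l}y_ka_ka_l\ge-(|T|+\lambda G)G. \tag{A.2}
$$

*Step 1: the first discarded singular value.* Let $r<\bar r$, $T=\{r+1,\dots,u\}$ and $y_k=x_k$. Choose $\lambda>x_{r+1}$ so that $G=-1/4$. For $k<l$ in $T$ we have $a_k\le a_l$, so replacing $K$ by $K_0$ can only decrease $\mathcal L_T(a)$. By (A.2),
$$
\mathcal L_T(a)\ge2mG-(|T|+\lambda G)(1+2G)\ge\lambda/8-m. \tag{A.3}
$$
Extend $a$ by zero outside $T$. The pairs $k\le r<l$ contribute nonnegative terms to $\mathcal L(a)$, so (A.1) gives $\mathcal L_T(a)\le0$. Hence $x_{r+1}\le8m$.

*Step 2: counting close pairs.* Let $0<r<\bar r$, and let $J(z)$ be the count in Definition 5.1. Fix $z\ge1$ with $\tau z\le1$, and put $s=x_{r+1}/z$. Take $T=\{1,\dots,u\}$ and
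$$
y_k=x_k+2s\quad(k\le r),\qquad y_k=x_k\quad(k>r).
$$
As $\lambda$ crosses $(y_{r+1},y_r)$, the sum $G$ increases from $-\infty$ to $\infty$. Choose $\lambda$ in this interval with $G=0$.

We compare $\mathcal L_T(a)$ term by term with the same expression in which $x$ is replaced by $y$ and $K$ by $K_0$. By (A.2), the latter expression is at least $-u$.

For the single terms, $a_k(2m-x_k)\ge a_k(2m-y_k)$. If $k<l$ lie on the same side of $r$, then $a_k\le a_l$ and $K(x_k,x_l)\le K_0(y_k,y_l)$, so these terms also compare in the required direction.

For $k\le r<l$, put $g=x_k-x_l$. Since $\tau x_l\le s$,
$$
K(x_k,x_l)-K_0(y_k,y_l)\ge\frac{2x_ls}{(g+s)(g+2s)},\qquad a_k-a_l\ge\frac4{g+2s}.
$$
Such a pair therefore yields a surplus of at least $16x_ls/\{(g+s)(g+2s)^2\}$. If $\rho_{kl}\ge z$, then $g\le s$ and $x_l\ge x_k/2\ge zs/2$, so the surplus is at least $4z^2/(9x_{r+1})$. We conclude that
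$$
\mathcal L_T(a)\ge-u+\frac{4z^2J(z)}{9x_{r+1}}. \tag{A.4}
$$
By (A.1) and Step 1, $J(z)\le18m\bar r/z^2=A_0^2/z^2$.

For $z<1$ this bound is trivial, as there are at most $m\bar r$ pairs. If $\tau>0$, the bound at $z=1/\tau$ is less than one, so $J$ vanishes from there on. Finally $\nu(r)\le m\bar r$, and for $r\in\{0,\bar r\}$ there are no pairs. ∎

### Proof of Proposition 5.3

We keep the notation above. Put $b_j=(\sqrt m+\sqrt{\bar r})^2+jm/50$, so that $u=\#\{k:x_k>b_1\}$. We may assume that the minimizer $r$ is positive.

We first show that $x_r\ge b_4$. Suppose not, and for $x\ge x_r$ set
$$
\Phi(x)=2m-x+2\sum_{l>r}K(x,x_l).
$$
Since $\tau\le1$, we have $K(x,x_l)\ge1+2x_l/x$. For $x\le b_5\le5m$, the hypothesis on the residual sum gives
$$
\Phi(x)\ge(\sqrt m-\sqrt{\bar r})^2+0.4\bar r-0.1m-2r\ge\tfrac27m-0.1m-2r\ge0.1m.
$$
For $x>b_5$ we have $\Phi(x)\ge2m-x\ge0.1m-110(x-b_4)$.

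Take $a_k=1/(x_k-\lambda)$ for $k\le r$ and $a_k=0$ otherwise, with $\lambda<x_r$ chosen so that $G=1/100$. In both ranges $\Phi(x_k)\ge0.1m-110(x_k-\lambda)$. Using (A.2), $\lambda<b_4\le4.08m$ and $r\le10^{-6}m$, we find
$$
\mathcal L(a)\ge\sum_{k\le r}a_k\Phi(x_k)-2(r+\lambda G)G\ge0.001m-111r-0.000816m>0.
$$
This contradicts (A.1). Hence $x_r\ge b_4$. It follows that $r\le u$, that $\nu(r)\le2mu$, and that there are at most $mu$ pairs $k\le r<l$.

If $x_{r+1}<b_3$, then every $\rho_{kl}$ is at most $b_3/(b_4-b_3)\le203$, and the conclusion follows.

Assume now that $x_{r+1}\ge b_3$, so that $r<u$. Take $T$, $y$, $\lambda$ and $a$ from either Step 1 or Step 2, with the present value of $u$. In both cases $\lambda\ge b_3$. Let $\chi$ be $0$ below $b_1$, $1$ above $b_2$, and linear between. Put $h_k=a_k\chi(x_k)$ on $T$ and $h_k=0$ elsewhere. This vector satisfies (A.1). We claim that
$$
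0\ge\mathcal L(h)\ge\mathcal L_T(a)-Cm|G|-Cu. \tag{A.5}
$$

On $T$ we have $h_k=a_k+w(x_k)$, where $w(x)=\{1-\chi(x)\}/(\lambda-x)$ for $x<b_2$ and $w(x)=0$ otherwise. The function $w$ is bounded by $C/m$ and has Lipschitz constant at most $C/m^2$. Therefore
$$
|w(x)(2m-x)|\le C,\qquad |w(x)-w(x')|K_0(x,x')\le C/m.
$$
This gives $|\mathcal L_T(h)-\mathcal L_T(a)|\le Cu+Cu^2/m\le Cu$.

Next consider the pairs with $k\in T$ and $l>u$. For $y>b_1$ put
$$
\Psi(y)=\chi(y)\sum_{l>u}K(y,x_l).
$$
Because $K$ decreases in its first argument and $a_k>0$ for $k\le r$, these pairs contribute at least $2\sum_Ta_k\Psi(y_k)$. Since $x_l\le b_1$ for $l>u$, we have $0\le\Psi\le Cm$ everywhere and $|\Psi'|\le C$ above $b_2$. As $\lambda\ge b_2+m/50$, it follows that $|\Psi(y)-\Psi(\lambda)|\le C|y-\lambda|$ for all $y>b_1$. Hence
$$
\sum_Ta_k\Psi(y_k)\ge\Psi(\lambda)G-Cu\ge-Cm|G|-Cu.
$$
The only other nonzero terms are the pairs $k\le r<l\le u$ in Step 1, and these are nonnegative. This proves (A.5).

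Combining (A.5) with (A.3) gives $x_{r+1}\le Cm$. Combining it with (A.4), where $G=0$, then gives $J(z)\le Cmu/z^2$ for $z\ge1$ with $\tau z\le1$. The remaining values of $z$ are handled as before. ∎

### Proof of Theorem 6.1

Fix $r$ and $|t|\le1/8$, and let $\tau=1-(1+t)^{-2}$. Let $\mathcal O_t$ be the open set of matrices with distinct positive singular values and $(1+t)d_r>d_{r+1}$. The last condition is omitted if $r=0$.

On $\mathcal O_t$, the smooth map $\mathbf H\mapsto\mathbf H+t\mathbf H(r)$ multiplies the first $r$ singular values by $1+t$. It preserves the singular vectors and the order of the singular values, so it is injective. In singular value coordinates, Lebesgue measure has density proportional to $\prod_kd_k^{m-\bar r}\prod_{k<l}(d_k^2-d_l^2)$. The Jacobian of the map is therefore
$$
D_t=(1+t)^{r(m-\bar r)+r^2}\prod_{k\le r<l}\frac{(1+t)^2d_k^2-d_l^2}{d_k^2-d_l^2}
=(1+t)^{\nu(r)}\prod_{k\le r<l}(1+\tau\rho_{kl}).
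$$

The Gaussian density with mean $(1+t)\mathbf M$ and identity covariance has integral at most one over the image. Changing variables gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal O_t}D_t\exp\big\{-t\langle\mathbf Z,\mathbf H(r)-\mathbf M\rangle-t^2L(r)/2\big\}\Big]\le1.
$$
Apply Markov's inequality and a union bound. With probability at least $1-\alpha$, for all $r$ and both values $t=\pm1/(8A)$,
$$
\log D_t\le t\langle\mathbf Z,\mathbf H(r)-\mathbf M\rangle+t^2L(r)/2+2\zeta\qquad\text{whenever }\mathbf H\in\mathcal O_t. \tag{A.6}
$$

For (a), note that $|\tau|\le3|t|$ and $|\tau-2t|\le4t^2$. At an $A$-separated rank we have $|\tau\rho_{kl}|\le3/8$. In particular $1+\tau\rho_{r,r+1}>0$ when $0<r<\bar r$, which means that $\mathbf H\in\mathcal O_t$ for both signs of $t$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and then (6),
$$
\log D_t\ge t\,\widehat{df}(r)-Ct^2\Big\{\widehat{df}(r)+\sum\rho_{kl}^2\Big\}\ge t\,\widehat{df}(r)-C\zeta.
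$$
Thus $-t\Delta(r)\le t^2L(r)/2+C\zeta$ for both signs, which is (a).

For (b), take $t>0$, so that $\mathbf H\in\mathcal O_t$ almost surely. Since $\log(1+t)\ge\tau/2$ and $\log(1+x)\ge x/(1+x)$,
$$
F_{v_A,\tau}(r)\le\|\mathbf H-\mathbf H(r)\|_F^2+(2/t)\log D_t.
$$
Now apply (A.6) and the identity $\|\mathbf H-\mathbf H(r)\|_F^2=\|\mathbf Z\|_F^2-2\langle\mathbf Z,\mathbf H(r)-\mathbf M\rangle+L(r)$. ∎

### Proof of Theorems 3.1 and 3.2

We use small absolute constants $c_1,c_2,c_3$, chosen in this order.

Suppose first that $\zeta>c_3\sqrt{m\bar r}$, a case which concerns only Theorem 3.1. By Theorem 5.2,
$$
\sqrt{L(\hat r)}\le\|\mathbf Z\|_F+\sqrt{8m\bar r}\le C\zeta
$$
with probability at least $1-\alpha$. This gives (4), and Theorem 6.1(a) with $A=A_0$ gives (5). From now on $\zeta\le c_3\sqrt{m\bar r}\le c_3m$. In particular $m$ is large.

*Step 1: the size of the oracle loss.* Let $\boldsymbol\Theta$ be the matrix $(\mathbf M^\top\mathbf M)^{1/2}$ with its eigenvalues capped at $\sqrt m$, so that $\|\boldsymbol\Theta\|_F^2=R$. With probability at least $1-C\alpha$, the following hold:

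1. $\|\mathbf Z\|_{\rm op}\le\sqrt m+\sqrt{\bar r}+10^{-3}\sqrt m\le3\sqrt m$, and $0.99\,m\bar r\le\|\mathbf Z\|_F^2\le2m\bar r$.
2. $\|\mathbf Z\boldsymbol\Theta\|_F\ge\sqrt{mR}-C\sqrt{m\zeta}$.
3. The $r_1+1$ smallest squared singular values of $\mathbf Z$ sum to at least $c_1m\bar r$.

These follow from Gaussian concentration and a bound of Davidson and Szarek (2001): the singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$. For the second item, $\|\mathbf Z\boldsymbol\Theta\|_F$ is $\sqrt m$-Lipschitz and has mean square $mR$. For the third, apply the bound to the first $k=\bar r+1-\lceil(r_1+1)/2\rceil$ columns. Since $m-k\ge cm$, the $k$th singular value of $\mathbf Z$ is at least $c\sqrt m$ except with probability $2e^{-cm}$.

Let $\boldsymbol\Pi$ project onto the first $r$ right singular vectors of $\mathbf H$. Then
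$$
L(r)=\|\mathbf Z\boldsymbol\Pi\|_F^2+\|\mathbf M(\mathbf I-\boldsymbol\Pi)\|_F^2.
$$
By the third item,
$$
L(r)\ge c_1m\bar r\qquad\text{for }r>r_1. \tag{A.7}
$$
Moreover, for every $r$,
$$
\|\mathbf Z\boldsymbol\Theta\|_F\le\sqrt m\,\|\mathbf Z\boldsymbol\Pi\|_F+3\sqrt m\,\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\Theta\|_F\le\sqrt{10mL(r)}.
$$

In the other direction we use the standard argument of Bunea et al. (2011). Let $\mathbf M_0$ retain the $r_0\le R/m$ singular values of $\mathbf M$ above $\sqrt m$, so that $\|\mathbf M-\mathbf M_0\|_F^2\le R$. From $\|\mathbf H-\mathbf H(r_0)\|_F\le\|\mathbf H-\mathbf M_0\|_F$ we get
$$
L(r_0)\le R+2\|\mathbf Z\|_{\rm op}\sqrt{2r_0}\,\{\sqrt{L(r_0)}+\sqrt R\}.
$$
Together these bounds give
$$
L^*\le100R,\qquad R\le C(L^*+\zeta). \tag{A.8}
$$

*Step 2: the separation scale.* Call the signal *large* if $R>c_2m\bar r$, and put $A=A_0$. Otherwise call it *small*, and put $A=C_0(\sqrt R+1)$, where $C_0$ is a large constant that does not depend on $c_2$ or $c_3$. In both cases $L^*\le CA^2$ and $A^2\le C(R+1)$.

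For a small signal, Proposition 5.3 applies with this $A$ whenever $|v-1|\le10^{-3}$. Indeed, Weyl's inequality gives
$$
u\le\#\{i:\theta_i>10^{-3}\sqrt m\}\le10^6R/m, \tag{A.9}
$$
so $u\le r_1$ for $c_2$ small. Also, by the Eckart–Young theorem,
$$
\|\mathbf H-\mathbf H(r_1)\|_F\ge\{\|\mathbf Z\|_F^2-9m(r_1+r_0)\}^{1/2}-\sqrt R\ge\sqrt{0.9\,m\bar r}.
$$
By (A.7) and (A.8), the oracle rank of a small signal is at most $r_1$.

*Step 3: a separated rank with a small criterion.* We work also on the events of Theorem 6.1 for $A$ and for $A_0$. Let $t,\tau,v_A$ correspond to $A$. Let $\tilde r$ minimize $F_{v_A,\tau}$, over all ranks for a large signal and over $\{0,\dots,r_1\}$ for a small one.

Since $\tau\le1/(4A)$, the rank $\tilde r$ is $A$-separated by Theorem 5.2 or Proposition 5.3. By (6),
$$
F_{1,0}(\tilde r)-F_{v_A,\tau}(\tilde r)\le4t\,\widehat{df}(\tilde r)+4\tau\sum\rho_{kl}^2\le CA\zeta.
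$$
Comparing $\tilde r$ with the oracle rank and applying Theorem 6.1(b), we obtain
$$
F_{1,0}(\tilde r)\le\|\mathbf Z\|_F^2+L^*+CA\zeta. \tag{A.10}
$$

*Step 4: the selected rank.* Let $|v-1|\le c_3$. By the definition of $\hat r_v$,
$$
F_{1,0}(\hat r_v)\le F_{1,0}(\tilde r)+2|v-1|\{\widehat{df}(\hat r_v)+\widehat{df}(\tilde r)\}. \tag{A.11}
$$
The rank $\hat r_v$ is always $A_0$-separated. For a small signal we have $A\le CA_0$, so (3), (6), (A.10), (A.11) and Theorem 6.1(a) with $A_0$ give
$$
L(\hat r_v)\le C\{L^*+\zeta\sqrt{m\bar r}+|v-1|m\bar r\}\le C(c_2+c_3)m\bar r.
$$
Here $C$ does not depend on $c_2$ or $c_3$, so the right side can be made smaller than $c_1m\bar r$. By (A.7), $\hat r_v\le r_1$, and Proposition 5.3 applies to it.

Thus $\hat r_v$ is $A$-separated for both kinds of signal. Repeat the last computation with $A$, and move the term $L(\hat r_v)/(8A)$ to the left. Since $L^*\le CA^2$, this gives
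$$
L(\hat r_v)\le L^*+CA\zeta+C|v-1|A^2,\qquad |\Delta(\hat r_v)|\le CA\zeta. \tag{A.12}
$$
By (A.8), $A\le C(\sqrt{L^*}+\sqrt\zeta)$. Taking $v=1$ proves Theorem 3.1.

If $R\ge c_2m$, then (A.8) and $\zeta\le c_3m$ give $L^*\ge cR\ge cm$ and $A^2\le CL^*$. Theorem 3.2 then follows from (A.12).

If $R<c_2m$, the signal is small and (A.9) gives $u=0$. Hence $\hat r_v=0$. Also $\|\mathbf M\|_F^2=R$ and $d_1\ge\sqrt m/2$. For $r\ge1$ this gives
$$
\sqrt{L(r)}\ge d_1-\|\mathbf M\|_F>\|\mathbf M\|_F=\sqrt{L(0)}.
$$
So $L(\hat r_v)=L^*$ in this case. ∎

### Proof of Theorem 3.3

Put $N=nq$ and $N_0=N-m\bar r$, and write $\hat r=\hat r_G$.

*Step 1: GCV is $C_p$ with an estimated variance.* Let $\hat v=W(\hat r)/\{N-\widehat{df}(\hat r)\}$, which is positive almost surely. For every rank, including the discarded ones,
$$
\sqrt{W(r)}\ge\sqrt{W(\hat r)}\,\frac{N-\widehat{df}(r)}{N-\widehat{df}(\hat r)}.
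$$
Therefore
$$
W(r)-W(\hat r)\ge2\sqrt{W(\hat r)}\,\{\sqrt{W(r)}-\sqrt{W(\hat r)}\}\ge2\hat v\{\widehat{df}(\hat r)-\widehat{df}(r)\}.
$$
So $\hat r$ minimizes $C_p(\cdot\,;\hat v)$. By Theorem 3.2 it suffices to prove $|\hat v-1|\le C\eta$. Note that
$$
W(\hat r)/N\le\hat v\le GCV(\hat r).
$$

*Step 2: excluding near interpolation.* We show that, for a small constant $c_4$ and with probability at least $1-Cm^{-1/2}$,
$$
W(r)\ge c_4N\quad\text{whenever }\widehat{df}(r)<N\text{ and }GCV(r)\le2. \tag{A.13}
$$

Each $d_k$ is stochastically smallest when $\mathbf M=\mathbf 0$, by the following argument of Perlman and Olkin (1980). The null density of the singular values is proportional to
$$
\prod_kd_k^{m-\bar r}e^{-d_k^2/2}\prod_{k<l}(d_k^2-d_l^2)_+,
$$
which is multivariate totally positive of order two. The likelihood ratio is proportional to the Haar average of $\exp\langle\mathbf M,\mathbf U\operatorname{diag}(d)\mathbf V^\top\rangle$. This is even and convex in each $d_k$, hence nondecreasing for $d_k>0$. The FKG inequality (Karlin and Rinott, 1980) gives the claim.

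Theorem 1.1 of Rudelson and Vershynin (2009), applied to the first $k$ columns of $\mathbf Z$, now yields for every $\mathbf M$ and $\varepsilon>0$
$$
\mathbb P\{d_k\le\varepsilon(\sqrt m-\sqrt{k-1})\}\le(C\varepsilon)^{m-k+1}+e^{-cm}. \tag{A.14}
$$

Fix $\varepsilon_0$ with $C\varepsilon_0\le1/2$. For $s=\bar r-r\ge1$, apply (A.14) with $k=\bar r-\lfloor s/2\rfloor$ and $\varepsilon^2=\min(288s/\bar r,\varepsilon_0^2)$. The failure probabilities sum to at most
$$
C\sum_{s\ge1}\sqrt{s/\bar r}\;2^{-(m-\bar r+\lfloor s/2\rfloor)}+me^{-cm}\le Cm^{-1/2}.
$$
Put $N_r=(m-r)(\bar r-r)$. Since $m-k+1\ge(m-r)/2$, outside these events
$$
\sum_{l>r}d_l^2\ge\frac s2d_k^2\ge\frac{\varepsilon^2s(m-r)^2}{32m}\ge\min(9N_r^2/N,\ c_4N).
$$
The last inequality is immediate if $\varepsilon^2=288s/\bar r$. Otherwise $s\ge c\bar r$, so its left side is at least $cm\bar r$, while the minimum is at most $3\sqrt{c_4}\,m\bar r$.

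In the same way, $\mathbb P(\chi_j^2\le\varepsilon j)\le(e\varepsilon)^{j/2}$ gives $S_0\ge\min(9N_0^2/N,c_4N)$, except with probability $CN^{-1/2}$. Here and below $N_0$ denotes $N-m\bar r$, and $N_r$ the product just defined.

If $W(r)<c_4N$, the two bounds imply $W(r)\ge9(N_0+N_r)^2/(4N)$. But $N-\widehat{df}(r)\le N-\nu(r)=N_0+N_r$, so $GCV(r)\ge9/4$. This proves (A.13).

*Step 3: bounding $\hat v$.* Work on (A.13), on the event of the preceding proof, and on the event $|\|\mathbf E\|_F^2-N|\le C\zeta\sqrt N$. The quantities $A^2$, $A\zeta$, $L^*$ and $\zeta\sqrt N$ are all at most $C\eta N$. By (6) and (A.10),
$$
\hat v\le GCV(\hat r)\le GCV(\tilde r)\le1+C\eta\le2.
$$
In particular $W(\hat r)\ge c_4N$. By Theorem 5.2, $\hat r$ is $A_0$-separated and $L(\hat r)\le Cm\bar r$. Theorem 6.1(a) then gives $|\Delta(\hat r)|\le C\zeta\sqrt N$. Consequently
$$
\langle\mathbf E,\mathbf Y-\widehat{\mathbf Y}(\hat r)\rangle
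=\|\mathbf E\|_F^2-\widehat{df}(\hat r)-\Delta(\hat r)
\ge\sqrt{\frac{NW(\hat r)}{GCV(\hat r)}}-C\eta N
\ge(1-C\eta)\sqrt{NW(\hat r)}.
$$

Let $\boldsymbol\Pi$ be the projection associated with $\hat r$. The residual $\mathbf H(\mathbf I-\boldsymbol\Pi)$ is orthogonal to $\mathbf Z\boldsymbol\Pi$. By the Cauchy–Schwarz inequality, the inner product above is at most
$$
\{W(\hat r)\}^{1/2}\{\|\mathbf E\|_F^2-\|\mathbf Z\boldsymbol\Pi\|_F^2\}^{1/2}.
$$
Hence $\|\mathbf Z\boldsymbol\Pi\|_F^2\le C\eta N$. Since $\mathbf M_0(\mathbf I-\boldsymbol\Pi)$ has rank at most $r_0$, the Eckart–Young theorem gives
$$
\sqrt{W(\hat r)}\ge(\|\mathbf E\|_F^2-9mr_0)^{1/2}-\|\mathbf Z\boldsymbol\Pi\|_F-\sqrt R\ge(1-C\sqrt\eta)\sqrt N.
$$

Thus $|\hat v-1|\le C\sqrt\eta\le c_3$. It follows that $\hat r$ is $A$-separated and satisfies (A.12). Finally, by (3) and (6),
$$
W(\hat r)=\|\mathbf E\|_F^2+L(\hat r)-2\widehat{df}(\hat r)-2\Delta(\hat r)\ge(1-C\eta)N.
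$$
So $|\hat v-1|\le C\eta$, as required. ∎

### Proof of Theorem 4.1

Let $\mathbf u_k,\mathbf v_k$ be the singular vectors of $\mathbf H$. Let $a$ and $b$ be the inner products of $\mathbf u_1$ and $\mathbf v_1$ with the singular vectors of $\mathbf M$. By Benaych-Georges and Nadakuditi (2012), in probability,
$$
\frac{d_1^2}m\to1+\gamma+\theta^2+\frac\gamma{\theta^2},\qquad
\frac{d_2}{\sqrt m}\to1+\sqrt\gamma,\qquad
a^2\to\frac{\theta^4-\gamma}{\theta^4+\theta^2},\qquad
b^2\to\frac{\theta^4-\gamma}{\theta^4+\gamma\theta^2}.
$$
Also $ab>0$ with probability tending to one, since $d_1>\|\mathbf Z\|_{\rm op}$. Hence $L(1)/m\to1+\gamma+3\gamma/\theta^2$, as in Gavish and Donoho (2014).

The limit of $d_1^2/m$ exceeds $2(1+\gamma)$, and $W(0)/(nq)\to1$. So both naive criteria prefer rank one to rank zero with probability tending to one.

Put $\xi_k=\mathbf u_k^\top\mathbf M\mathbf v_k$. By the Cauchy–Schwarz inequality,
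$$
\sum_{k\ge2}|\xi_k|\le\theta\sqrt{m(1-a^2)(1-b^2)}=\{\sqrt\gamma/\theta+o_p(1)\}\sqrt m.
$$
With probability tending to one, for all $r\ge2$,
$$
L(r)-L(1)=\sum_{k=2}^r(d_k^2-2d_k\xi_k)\ge d_2\Big(d_2-2\sum_{k\ge2}|\xi_k|\Big)>0.
$$
Thus $L(\check r)\ge L(1)$, while $L^*\le L(0)=\theta^2m$. ∎

### Proof of Theorem 4.2

We construct two problems such that the first has larger singular values but calls for a smaller rank. Let $m'=2\lfloor\varepsilon m\rfloor$, with $\varepsilon$ a small constant.

In the first problem, $\mathbf M_1=\kappa\operatorname{diag}(\mathbf I_{m-m'},\mathbf 0)$. Let $\mathbf Z'$ be the lower right $m'\times m'$ block of the noise. As $\kappa\to\infty$, the first $m-m'$ singular values of $\mathbf H_1$ diverge, and its remaining singular components converge to those of $\mathbf Z'$. Hence
$$
L(m-m'+j)\to\|\mathbf Z\|_F^2-\|\mathbf Z'-\mathbf Z'(j)\|_F^2,\qquad0\le j\le m'.
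$$
For $j>m'/2$ this limit exceeds its value at $j=0$ by at least $\|\mathbf Z'\|_F^2/2$. Take $m$ and then $\kappa$ large. With probability at least $0.99$, every rank above $m-m'/2$ has loss greater than $(1+c)L^*$, where $c$ depends only on $\varepsilon$.

In the second problem, let $\mathbf M_2$ have independent $N(0,3)$ entries. Then $\mathbf H_2/2$ is standard Gaussian, and $\mathbf Z=\mathbf H_2/4+\mathbf Z''$, where $\mathbf Z''$ has independent $N(0,3/4)$ entries and is independent of $\mathbf H_2$. Write $S_r=\sum_{l>r}d_l^2$. Then
$$
L(r)-L(m)\ge S_r/2-2\sqrt{S_r}\,\Big\{\sum_l(\mathbf u_l^\top\mathbf Z''\mathbf v_l)^2\Big\}^{1/2}.
$$
The sum in braces is $O_p(m)$, and $L(m)/m^2\to1$. By (A.14), $S_{m-m'/2}\ge cm^2$ with probability tending to one. So, with probability at least $0.99$, every rank at most $m-m'/2$ has loss greater than $(1+c)L^*$.

It remains to compare the singular values. Wei (2017) proved that the $i$th smallest singular value of an $m\times m$ standard Gaussian matrix exceeds $Cyi/\sqrt m$ with probability at most $e^{-cyi}$, for $y>1$. Summing over $i$, with probability at least $0.99$ the $i$th smallest singular value of $\mathbf H_2$ is at most $C'i/\sqrt m$ for all $i$.

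By (A.14), with probability at least $0.99$ the $i$th smallest singular value of $\mathbf Z'$ is at least $c'i/\sqrt{m'}$ for all $i\le m'$. The constants $c'$ and $C'$ do not depend on $\varepsilon$. Fix $\varepsilon$ so that $c'/\sqrt{2\varepsilon}>2C'$.

For large $\kappa$, the singular values of $\mathbf H_1$ then dominate those of $\mathbf H_2$ with probability at least $0.97$. For a monotone rule,
$$
\mathbb P\{g(\mathbf H_1)>m-m'/2\}+\mathbb P\{g(\mathbf H_2)\le m-m'/2\}\ge0.97.
$$
In one of the two problems, therefore, $L(g)>(1+c)L^*$ with probability greater than $1/3$. If it is the second, averaging over $\mathbf M_2$ gives a fixed matrix with this property. Every $m\times m$ matrix equals $\mathbf O^\top\mathbf{XB}$ for some $\mathbf B$, which completes the proof. ∎
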